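# The Exact Threshold for Information Switching in Adaptive Partition Factor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive partition factor analysis writes the covariance matrices of $S$ groups as a shared part plus $k$ specific factors, which an unknown binary matrix switches on and off. The available identification theorems allow at most as many specific factors as the number $p$ of observed variables, and they hold the shared part fixed. In this paper we leave the shared part, the loadings and the binary matrix all unknown, and determine how many specific factors can be identified. For activation patterns drawn as in the model's prior, the threshold is exactly $(p+1)(S-1)/2$, outside an event of probability exponentially small in $S$. This holds for every $p\ge2$ up to an exponential in $S$. Below the threshold, all three components are globally identified for almost every loading matrix. Information switching affects a set of loadings of positive measure at the threshold, and almost all loadings above it. We also give a deterministic sufficient condition on the pattern.

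## 1 Introduction

When the same variables are measured in several studies, one wants to separate the dependence common to all of them from the dependence found in only some. Multi-study factor analysis (De Vito et al., 2019) does this with shared and study-specific factors, and Grabski et al. (2023) let a factor belong to any subset of the studies. The separation is meaningful only if variation cannot be traded between the two parts without changing the distribution of the data. Chandra et al. (2025) call such a trade *information switching*.

Bortolato and Canale (2024) introduced adaptive partition factor analysis (APAFA), where an unknown binary matrix $\Psi$ determines which of $k$ specific factors act on each group. Their Theorem 1 excludes information switching when the $p\times k$ specific loading matrix $\Gamma$ has full column rank and no factor is active everywhere. The statement also lists the bound $k<p(p+1)/2$, but the rank assumption already forces $k\le p$. Their Theorem 2 identifies $\Gamma$ among its orthogonal rotations when the columns of $\Psi$ are distinct. Both results keep the shared covariance fixed. The guarantees of De Vito et al. (2019) and Chandra et al. (2025) also require $k\le p$, while the nonlinear theory of Moran and Krishnan (2026) relies on anchor variables.

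Tensor methods allow more factors, because the differences between the $S$ group covariances form a partially symmetric tensor. The condition of Kruskal (1977) and the generic bounds of Domanov and De Lathauwer (2015) reach values of $k$ below $p+S$. Results on secant varieties go further (Abo and Brambilla, 2009; Casarotti and Mella, 2023), and Wang et al. (2026) use the same tensor for multi-context principal components. In these works the factors have continuous weights in each group. Statements about generic weights do not cover binary ones. Moreover, unrestricted weights cannot be unique when $k>p(p+1)/2$, since the rank-one matrices that they multiply are then linearly dependent.

In this paper we show that the threshold for APAFA is

$$k^*=\frac{(p+1)(S-1)}{2}.$$

For all but an exponentially unlikely set of patterns, almost every loading matrix resists information switching if and only if $k<k^*$. In that case the loadings and the pattern are identified too (Theorem 3). The value $k^*$ is where the $pk$ loadings match the $(S-1)p(p+1)/2$ entries of the covariance differences. Thus not knowing the pattern costs nothing, and the number of identifiable factors grows linearly in $S$ even for $p=2$.

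The proof builds on several known ideas. Deducing uniqueness from contact with a tangent space follows Chiantini and Ottaviani (2012). Comparing finitely many combinatorial models at a generic point is familiar from rigidity theory (Connelly, 2005; Gortler et al., 2019). Computing tangent spaces at special points is standard for secant varieties (Catalisano et al., 2002). We add a placement of the loadings on the vertices and edges of a simplex, which attains the parameter count, and exchange arguments that adapt this placement to each competing pattern.

The next section sets out the model and treats loadings of full column rank. Section 3 gives the deterministic theory for $k>p$, and Section 4 proves the threshold. Section 5 discusses its scope.

## 2 Adaptive partition factor analysis

### 2.1 Model specification

Let $p\ge2$. Given its activation pattern, an observation from group $s$ is centred Gaussian with covariance

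$$\Omega_s=B+\sum_{h=1}^k\psi_{sh}\gamma_h\gamma_h^\top,\qquad B=\Lambda\Lambda^\top+\Sigma,\qquad s=1,\dots,S. \tag{1}$$

Here $\gamma_h$ is the $h$th column of $\Gamma$, and $\Psi=(\psi_{sh})\in\{0,1\}^{S\times k}$ has columns $\Psi_h$. A group may be a single unit. The matrix $\Sigma$ is diagonal and the number of columns of $\Lambda$ is unrestricted, so $B$ ranges over all positive definite matrices. As in Bortolato and Canale (2024), identification is from $\Omega_1,\dots,\Omega_S$.

### 2.2 Prior specification

Given $k$ and the coefficients of a logistic regression, the APAFA prior makes the activation indicators independent Bernoulli variables. It also gives $\Gamma$ a Lebesgue density. In Section 4 we assume that, for a fixed $\delta\in(0,1/2]$,

$$\text{the }\psi_{sh}\text{ are independent and }\ \delta\le \operatorname{pr}(\psi_{sh}=1)\le1-\delta. \tag{2}$$

The probabilities may vary with both $s$ and $h$. "Almost every" always refers to Lebesgue measure.

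### 2.3 Identification properties

**Definition 1.** A *competitor* of $(B,\Gamma,\Psi)$ is a triple $(\tilde B,\tilde\Gamma,\tilde\Psi)$ that gives the same matrices (1), with $\tilde B$ positive definite, $\tilde\Psi$ binary and $\tilde k\le k$ factors. There is *information switching* if some competitor has $\tilde B\ne B$. The triple is *fully identified* if every competitor equals it up to the order of the factors and the signs of the loadings.

Excluding switching in this sense also excludes it in the sense of Bortolato and Canale, which asks for an alternative with $\tilde\Psi_h=1_S$ for some $h$. Indeed, a small change in the loading of such a factor can be absorbed by $B$. For the same reason the bound $\tilde k\le k$ is needed.

We first settle the case of full column rank, by the simultaneous diagonalization argument of Harshman (1972). Two binary columns are *complementary* if their sum is $1_S$.

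**Theorem 1.** *Let $\Gamma$ have full column rank and let no column of $\Psi$ be constant. Then every competitor has $\tilde k=k$ and, after reordering, $\tilde\Psi=\Psi$. Information switching occurs if and only if two columns of $\Psi$ are complementary. Full identification holds if and only if no two columns are equal or complementary.*

*Proof.* For $a\perp1_S$ put $D_a=\operatorname{diag}(a^\top\Psi_h)$, and define $\tilde D_a$ likewise. Then $\Gamma D_a\Gamma^\top=\tilde\Gamma\tilde D_a\tilde\Gamma^\top$. Choose $a_0$ with $D_{a_0}$ invertible. Comparing ranks and column spaces gives $\tilde k=k$ and $\tilde\Gamma=\Gamma P$ with $P$ invertible. Hence

$$D_a=P\tilde D_aP^\top,\qquad D_aD_{a_0}^{-1}P=P\tilde D_a\tilde D_{a_0}^{-1}.$$

If $P_{hl}\neq0$, then $\Psi_h$ and $\tilde\Psi_l$ are proportional modulo $1_S$, so they are equal or complementary. After reordering, $P$ therefore has one square diagonal block $P_b$ for each type $\{\psi,1_S-\psi\}$ that occurs.

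In each block $R=P_b\tilde RP_b^\top$, where the diagonal sign matrices $R,\tilde R$ record which of the two patterns each factor has. Sylvester's law of inertia gives $\tilde\Psi=\Psi$ after reordering. Without complementary columns the blocks are orthogonal, so $\tilde B=B$. If the columns are also distinct, each block is $\pm1$.

Conversely, two factors with the same pattern can be rotated. If $\Psi_1+\Psi_2=1_S$, put

$$\tilde\gamma_1=\gamma_1\cosh t+\gamma_2\sinh t,\quad \tilde\gamma_2=\gamma_1\sinh t+\gamma_2\cosh t,\quad \tilde B=B+\gamma_1\gamma_1^\top-\tilde\gamma_1\tilde\gamma_1^\top.$$

This preserves $\gamma_1\gamma_1^\top-\gamma_2\gamma_2^\top$, and for small $t\ne0$ it gives a competitor with $\tilde B\ne B$. ∎

## 3 More factors than variables

### 3.1 A condition on the pattern

Let $E$ be a real vector space of dimension $r\ge4$, and let $c_1,c_2,\ldots\in E$. With $\mathrm{Sym}_p$ the space of symmetric $p\times p$ matrices, define

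$$X(\Gamma)=\sum_h c_h\otimes\gamma_h\gamma_h^\top\in E\otimes\mathrm{Sym}_p .$$

We need two instances.

- In the *centred* case, $E=\mathbb R^S/\operatorname{span}(1_S)$, $r=S-1$, and $c_h$ is the class of $\Psi_h$. Then $X(\Gamma)$ is determined by the $\Omega_s$.
- In the *uncentred* case, $E=\mathbb R^S$, $r=S$, and $c_h=\Psi_h$. We then write $W$ for $X$, so that $W(\Gamma)=(\Omega_s-B)_{s\le S}$.

We call a set of indices independent, or a basis, when the corresponding vectors are, and write $\operatorname{span}A$ for their span. The *support* of $c$ in an independent set spanning it consists of the indices with nonzero coefficient. Deleting a member of the support leaves a set that does not span $c$.

Put $m=\lfloor r/2\rfloor$, and let $K$ be the largest integer strictly below $(p+1)r/2$. An *arrangement* consists of disjoint classes $A_0,\dots,A_p\subset\{1,\dots,K\}$ with

$$|A_0|=\lfloor (r-1)/2\rfloor,\qquad |A_1|=\dots=|A_p|=m .$$

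For even $r$ the classes use all $K$ indices. For odd $r$ exactly $\lfloor p/2\rfloor$ indices remain. We call these *links*, and the arrangement attaches one link $h_t$ to each pair of labels $\{2t-1,2t\}$, $t\le\lfloor p/2\rfloor$. A label without a link is *unpaired*. For odd $r$, the unpaired labels are $0$ and, if $p$ is odd, $p$.

**Definition 2 (Partition Condition).** The vectors $c_1,\dots,c_n$, $n\ge K$, satisfy the Partition Condition if there is a *reference* arrangement with the following properties.

**(P1)** Every set of at most $r$ indices, of which at most ten lie outside the union of two reference classes, is independent.

**(P2)** Suppose $r$ is odd. Let $D_1,\dots,D_4$ be disjoint sets of size $m$, each with at most three members outside some reference class, and let $h,h'$ be two further indices. Let $g_{ij}$ be the coefficient of $c_h$ when $c_{h'}$ is expanded in the basis $D_i\cup D_j\cup\{h\}$. Then $g_{13}g_{24}\ne g_{14}g_{23}$.

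The condition is assumed for the rest of this section. An arrangement is *admissible* if each of its classes has at most three members outside some reference class. Every set asserted below to be independent is covered by (P1). In particular, no two $c_h$ are proportional.

### 3.2 Loadings on a simplex

Take $k=K$ and write $u\odot v=uv^\top+vu^\top$. The derivative of $X$ at $\Gamma$ is

$$J(\Gamma)U=\sum_h c_h\otimes(\gamma_h\odot u_h),\qquad U=(u_1,\dots,u_K).$$

Let $T(\Gamma)$ be its image.

Give every $u\in\mathbb R^p$ the extra coordinate $u_0=0$. Let $e_1,\dots,e_p$ be the standard basis and put $e_0=0$. For distinct labels $i,j\in\{0,\dots,p\}$ define $M_{[ij]}=(e_i-e_j)^\top M(e_i-e_j)$, so that

$$(u\odot v)_{[ij]}=2(u_i-u_j)(v_i-v_j). \tag{3}$$

The *simplex loadings* of an arrangement are

$$\gamma_h=-1_p\ \ (h\in A_0),\qquad \gamma_h=e_i\ \ (h\in A_i,\ i\ge1),\qquad \gamma_{h_t}=a_te_{2t-1}+b_te_{2t},$$

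where $a_tb_t(a_t-b_t)\ne0$. Up to an additive constant, the coordinates of $\gamma_h$ for $h\in A_i$ are the indicator of the label $i$. By (3), the $[ij]$ component of $J(\Gamma)U$ involves only $A_i$, $A_j$ and the links attached to $i$ or $j$. In particular,

$$\text{if }i,j\text{ are unpaired, the }[ij]\text{ component of }T(\Gamma)\text{ lies in }\operatorname{span}(A_i\cup A_j). \tag{4}$$

**Lemma 1.** *At simplex loadings of an admissible arrangement, $J(\Gamma)$ is injective.*

*Proof.* Suppose $J(\Gamma)U=0$. We first show that $u_h=0$ for every link $h$, by reading the $[ij]$ equation modulo $\operatorname{span}(A_i\cup A_j)$.

Take $h=h_1$ for notation, and put $v_i=u_{hi}-u_{h1}$, so that $v_1=0$. The $[12]$ equation gives $v_2=0$. For unpaired $i$, the $[1i]$ equation gives $v_i=0$.

Consider another pair, say $\{3,4\}$ with link $h'$, and put $v'_i=u_{h'i}-u_{h'3}$. As before, $v'_3=v'_4=0$. For $i\in\{1,2\}$ and $j\in\{3,4\}$, the $[ij]$ equation reads

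$$\frac{v_j}{\gamma_{h'j}}=-g_{ij}\frac{v'_i}{\gamma_{hi}},$$

with $g_{ij}$ as in (P2). Eliminating $v_3,v_4$ leaves a homogeneous system for $v_1'/\gamma_{h1}$ and $v'_2/\gamma_{h2}$, with determinant $\pm(g_{13}g_{24}-g_{14}g_{23})\ne0$. So $v_3=v_4=0$. All coordinates of $u_h$ are thus equal to $u_{h0}=0$.

For either parity of $r$, the $[ij]$ equation is now

$$\sum_{h\in A_i}(u_{hi}-u_{hj})c_h+\sum_{h\in A_j}(u_{hj}-u_{hi})c_h=0 .$$

Independence gives $u_{hi}=u_{hj}$ for $h\in A_i$ and every $j$. Hence $U=0$. ∎

For odd $r$ we need further functionals that vanish on $T(\Gamma)$. Fix a pair $\{j,j'\}=\{2t-1,2t\}$, with link $h$ and loading $ae_j+be_{j'}$, and fix an unpaired label $i$. For $c\in E$, let $\alpha,\beta,\theta$ be the coefficients of $c_h$ when $c$ is expanded in the respective bases

$$A_i\cup A_j\cup\{h\},\qquad A_i\cup A_{j'}\cup\{h\},\qquad A_j\cup A_{j'}\cup\{h\}.$$

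Define a linear functional on $E\otimes\mathrm{Sym}_p$ by

$$Q_{ti}(c\otimes M)=\alpha\, b(b-a)M_{[ij]}+\beta\, a(a-b)M_{[ij']}+\theta\, ab\,M_{[jj']}.$$

For $l\ne h$, each of the three terms vanishes on $c_l\otimes(\gamma_l\odot u)$. For $l=h$ we have $\alpha=\beta=\theta=1$, and the sum is

$$2ab(a-b)\{-(u_j-u_i)+(u_{j'}-u_i)+(u_j-u_{j'})\}=0 .$$

So $Q_{ti}$ vanishes on $T(\Gamma)$. Also $Q_{ti}(c\otimes zz^\top)=q^c_{ti}(z_j-z_i,z_{j'}-z_i)$, where

$$q^c_{ti}(x,x')=\alpha b(b-a)x^2+\beta a(a-b)x'^2+\theta ab(x-x')^2. \tag{5}$$

The matrix of this quadratic form has determinant

$$ab(a-b)\{a\beta(\theta-\alpha)+b\alpha(\beta-\theta)\}. \tag{6}$$

### 3.3 Global identification

For nonzero $c\in E$ define the linear space

$$N_c(\Gamma)=\{w\in\mathbb R^p:\ c\otimes(w\odot v)\in T(\Gamma)\text{ for all }v\in\mathbb R^p\}.$$

The proof of Theorem 2 will show that a competing factor with pattern $c$ must have its loading in this space.

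**Lemma 2.** *Fix $c\ne0$. For almost every $\Gamma\in\mathbb R^{p\times K}$, we have $N_c(\Gamma)=\operatorname{span}(\gamma_h)$ if $c$ is proportional to some $c_h$ with $h\le K$, and $N_c(\Gamma)=\{0\}$ otherwise.*

*Proof.* Consider the linear map

$$(w,U_1,\dots,U_p)\mapsto\big(J(\Gamma)U_i-c\otimes(w\odot e_i)\big)_{i=1}^p .$$

Its kernel projects onto $N_c(\Gamma)$, bijectively when $J(\Gamma)$ is injective. Its entries are polynomials in $\Gamma$, so its rank at almost every point is at least its rank at any given point. Also $\gamma_h\in N_{c_h}(\Gamma)$ always holds. By Lemma 1, it suffices to find admissible simplex loadings with $\dim N_c\le1$ in the first case and $N_c=\{0\}$ in the second. We modify the reference arrangement in a way that depends on $c$.

*Even $r$.* We first arrange that

$$c\in\operatorname{span}(A_0\cup\{z\})\quad\text{only if }z\notin A_0\text{ and }c\text{ is proportional to }c_z. \tag{7}$$

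If no set $A_0\cup\{z\}$ spans $c$, this already holds. Otherwise let $Y$ be the support of $c$ in one such set, and choose $i\in\{1,2\}$ with $z\notin A_i$. Move one index from $A_i$ to $A_0$, and interchange the names of these two classes. The new $A_0$ is disjoint from $Y$. If $A_0\cup\{z'\}$ now spans $c$, then $A_0\cup\{z'\}\cup Y$ has at most $r$ members and is independent. Uniqueness of the expansion forces $Y=\{z'\}$, which proves (7).

By (3) and (4), if $A_0\cup A_j$ does not span $c$, then $w_j=0$ for all $w\in N_c$. Suppose $c$ is proportional to $c_h$. Then $h\in A_l$ for some $l\ge1$, and $A_0\cup A_j$ does not span $c$ for $j\neq l$. Hence $\dim N_c\le1$.

Suppose instead that $c$ is proportional to no $c_h$. Call $j\ge1$ *bad* if $A_0\cup A_j$ spans $c$. For each bad $j$ choose $z_j\in A_j$ in the support. Replacing $z_j$ by any index $z\notin A_0\cup A_j$ makes $j$ good, because $A_0\cup A_j\cup\{z\}$ is independent.

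If at least two labels are bad, permute their $z_j$ cyclically. If only $j$ is bad, take another label $l\ge1$. If $A_0\cup A_l\cup\{z_j\}$ spans $c$, choose $z_l\in A_l$ in the support, which is possible by (7). If it does not, choose any $z_l\in A_l$. Swap $z_j$ and $z_l$. In every case no label remains bad, so $N_c=\{0\}$. Each class has received at most two new members.

*Odd $r$.* Let $H=A_0$ if $p$ is even, and $H=A_0\cup A_p$ if $p$ is odd. If $H$ spans $c$, swap a member of the support with the link $h_1$. We may therefore assume $c\notin\operatorname{span}H$. For odd $p$, (4) then gives $w_p=0$ for all $w\in N_c$.

We treat each pair $\{j,j'\}=\{2t-1,2t\}$ separately, moving indices only within the basis $P=A_j\cup A_{j'}\cup\{h_t\}$. Since $Q_{t0}$ vanishes on $T(\Gamma)$, the vector $(w_j,w_{j'})$ lies in the kernel of the matrix of $q^c_{t0}$ for every $w\in N_c$. Write $c=\sum_{l\in P}\theta_lc_l$.

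If $c=\theta_hc_h$ for some $h\in P$, make $h$ the link by one swap. Then $q^c_{t0}=\theta_h(bx-ax')^2$, whose kernel has dimension one. This happens for at most one pair, and for none if $c$ is proportional to no $c_h$.

Otherwise two coefficients $\theta_h,\theta_{h'}$ are nonzero. The vectors $c-\theta_hc_h$ and $c-\theta_{h'}c_{h'}$ cannot both lie in $\operatorname{span}A_0$, since $A_0\cup\{h,h'\}$ is independent. Say $\bar c=c-\theta_hc_h\notin\operatorname{span}A_0$, and make $h$ the link by one swap. We now arrange that $A_0\cup A_j$ spans neither $c$ nor $\bar c$.

Take distinct $z',z''\in A_{j'}$. In the basis $Z=A_0\cup A_j\cup\{z'\}$, let $Y$ and $\bar Y$ be the parts outside $A_0$ of the supports of $c$ and $\bar c$. Both are nonempty. If they are disjoint, replace one member of $Y$ by $z''$. By (P1), all coefficients of $c_{z''}$ in $Z$ are nonzero. The new support of $c$ therefore contains $\bar Y$, while the expansion of $\bar c$ is unchanged.

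In either case we have a basis $A_0\cup A^+$, with $A^+\subset A_j\cup\{z',z''\}$, and an index $z\in A^+$ that lies in both supports. Take $A^+\setminus\{z\}$ as the new $A_j$, and the rest of $P\setminus\{h\}$ as the new $A_{j'}$.

In (5) we now have $\theta=\theta_h\neq0$, $\alpha\ne0$ and $\alpha\ne\theta$. The numbers $\beta(\theta-\alpha)$ and $\alpha(\beta-\theta)$ cannot both vanish, so (6) is nonzero for suitable $a_t,b_t$. This gives $w_j=w_{j'}=0$.

Combining the pairs yields the required bound on $\dim N_c$. Each class has received at most three new members. ∎

**Theorem 2.** *Let $c_1,\dots,c_n$ satisfy the Partition Condition.*

*(a) Let $k\le K$ and let $\mathcal C\subset E$ be finite. For almost every $\Gamma\in\mathbb R^{p\times k}$, the derivative $J(\Gamma)$ is injective, and every identity*

$$\sum_{l=1}^{\tilde k}\tilde c_l\otimes\tilde\gamma_l\tilde\gamma_l^\top=\sum_{h=1}^k c_h\otimes\gamma_h\gamma_h^\top,\qquad \tilde k\le k,\quad \tilde c_l\in\mathcal C, \tag{8}$$

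*has $\tilde k=k$ and the same terms on both sides, up to order.*

*(b) Let $k=(p+1)r/2\le n$. Every ball around the origin of $\mathbb R^{p\times k}$ contains a nonempty open set of $\Gamma$ for which some $\tilde\Gamma$ in that ball has $X(\tilde\Gamma)=X(\Gamma)$ and $\tilde\gamma_k\neq\pm\gamma_k$.*

*Proof of (a).* It is enough to treat $k=K$. For smaller $k$, add the remaining terms to both sides and use Fubini's theorem. By Lemmas 1 and 2, outside a null set $J(\Gamma)$ is injective and the conclusion of Lemma 2 holds for all nonzero $c\in\mathcal C$.

Fix one of the finitely many lists $(\tilde c_l)$. The pairs $(\Gamma,\tilde\Gamma)$ satisfying (8) form a real algebraic set, which is a finite union of smooth submanifolds (Bochnak et al., 1998, Section 2.9). By Sard's theorem, almost every $\Gamma$ is a regular value of the projection $(\Gamma,\tilde\Gamma)\mapsto\Gamma$ on each of them.

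Take such a $\Gamma$ and any solution $\tilde\Gamma$. Every direction $U$ lifts to a tangent vector $(U,\tilde U)$ of the submanifold containing $(\Gamma,\tilde\Gamma)$. Differentiating (8) along it shows that $T(\Gamma)\subset\tilde T$, where $\tilde T$ is the image of the derivative of the left side at $\tilde\Gamma$. Therefore

$$pK=\dim T(\Gamma)\le\dim\tilde T\le p\tilde k\le pK .$$

So $\tilde k=K$, and $T(\Gamma)$ is the direct sum of the $p$-dimensional spaces $\tilde c_l\otimes(\tilde\gamma_l\odot\mathbb R^p)$.

In particular $\tilde c_l\neq0$ and $0\ne\tilde\gamma_l\in N_{\tilde c_l}(\Gamma)$. By Lemma 2, each term on the left of (8) is a multiple of a term on the right. Directness of the sum makes this correspondence a bijection. The terms on the right are linearly independent because $J(\Gamma)$ is injective, so all multipliers equal one.

*Proof of (b).* Here $k=K+1$. Let $\Gamma_0$ be simplex loadings for the reference arrangement. By Lemma 1, $T(\Gamma_0)$ has codimension $p$. We shall give $p$ functionals vanishing on it, with values $F(z)\in\mathbb R^p$ at $c_k\otimes zz^\top$, and points $y,y'$ such that

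$$F(y)=F(y'),\qquad y'\ne\pm y,\qquad DF(y')\text{ is invertible}. \tag{9}$$

For even $r$ and each $j\ge1$, take the coefficient of $c_k$ in the $[0j]$ component, expanded in the basis $A_0\cup A_j\cup\{k\}$. Then $F(z)=(z_1^2,\dots,z_p^2)$, and we take $y=1_p$ and $y'=1_p-2e_1$.

For odd $r$, $p$ is odd. Take the same functional for $j=p$, together with all $Q_{t0}$ and $Q_{tp}$. Writing $v_t=(z_{2t-1},z_{2t})$ and $q_{ti}=q_{ti}^{c_k}$, the components of $F$ are

$$z_p^2,\qquad q_{t0}(v_t),\qquad q_{tp}(v_t-z_p1_2).$$

Apply (P2) to $A_0,A_p,A_{2t-1},A_{2t}$ with $h=h_t$ and $h'=k$. By (5), the forms $q_{t0}$ and $q_{tp}$ are not proportional. The map $(q_{t0},q_{tp})$ thus has a regular point $v_t\neq0$, and $-v_t$ is a regular point with the same image.

For small $\tau\ne0$, the implicit function theorem gives $v'_t$ near $-v_t$ such that $y=(v_1,v_2,\dots,\tau)$ and $y'=(v'_1,v'_2,\dots,\tau)$ have $F(y)=F(y')$. The matrix $DF(y')$ is block triangular with invertible diagonal blocks, so (9) holds.

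By (9) the functionals are independent, and their common kernel is $T(\Gamma_0)$. Let $X_K$ be the map $X$ for the first $K$ vectors, and put

$$\Phi(U,z,\varepsilon)=J(\Gamma_0)U+\varepsilon X_K(U)+c_k\otimes zz^\top .$$

For $\varepsilon>0$ we have $X(\Gamma_0+\varepsilon U,\sqrt\varepsilon\,z)=X_K(\Gamma_0)+\varepsilon\Phi(U,z,\varepsilon)$.

By (9), some $U'$ satisfies $\Phi(U',y',0)=\Phi(0,y,0)$, and the derivative of $\Phi$ in $(U,z)$ is invertible at $(U',y',0)$. Fix a small $\varepsilon>0$. By the implicit function theorem, every $(U,z)$ near $(0,y)$ has a partner near $(U',y')$ with the same value of $\Phi$. This gives the open set. Since $X$ is homogeneous, rescaling places both solutions in the prescribed ball. ∎

**Corollary 1.** *Suppose that $k<k^*$ and that the centred columns of $\Psi$ are the first $k$ members of a family satisfying the Partition Condition. Then, for almost every $\Gamma$ and every $B$, the triple $(B,\Gamma,\Psi)$ is fully identified.*

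*Proof.* Apply Theorem 2(a) with $\mathcal C$ the classes of all binary vectors. After reordering, each $\tilde\Psi_h$ is a positive multiple of $\Psi_h$ modulo $1_S$. Two nonconstant binary vectors related in this way are equal. Hence $\tilde\gamma_h=\pm\gamma_h$, and (1) gives $\tilde B=B$. ∎

For example, take $p=2$ and $\Psi=I_5$. Then $r=4$, $K=5$, and any four centred columns are independent. Five specific factors are therefore identified from two variables, although $p(p+1)/2=3$.

## 4 The threshold under the prior

We use the following case of Theorem 1.4 of Bourgain et al. (2010).

> For every $\delta>0$ there is $b>0$ such that the following holds for all large $N$. If an $N\times N$ matrix has $f$ fixed, linearly independent columns, and its other entries are independent discrete variables with no atom of mass above $1-\delta$, then it is singular with probability at most $e^{-b(N-f)}$.

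By appending random columns, the same bound applies to linear dependence among fewer than $N$ columns. We refer to this as the *singularity bound*. An event is *negligible* if its probability is at most $Ce^{-S/C}$, with $C$ depending only on $\delta$.

**Lemma 3.** *Let $\Psi$ have $K+1$ columns and satisfy (2). In both the centred and the uncentred case, the Partition Condition fails with probability at most $(pS)^Ce^{-S/C}$, where $C$ depends only on $\delta$.*

*Proof.* We treat the centred case. For the uncentred case, delete the column $1_S$ throughout.

Fix any reference arrangement. Each set in (P1) is contained in a set of size at most $r$ obtained from two classes by adding at most ten indices and deleting at most ten. Each $D_i$ in (P2) is obtained from one class by at most three replacements. So there are at most $(pS)^C$ conditions to check. Failure of one instance of (P1) is negligible by the singularity bound. It remains to consider one instance of (P2).

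Let $\Psi_D$ denote the columns indexed by $D$, and put

$$f_{ij}(v)=\det(1_S,\Psi_{D_i},\Psi_{D_j},v),\qquad \pi=(f_{13},f_{24},f_{14},f_{23}).$$

Outside a negligible event, all four numbers $\rho_{ij}=f_{ij}(\Psi_h)$ are nonzero. Then $g_{ij}=f_{ij}(\Psi_{h'})/\rho_{ij}$, and failure means $q(\pi(\Psi_{h'}))=0$ for the nondegenerate form

$$q(x)=\frac{x_1x_2}{\rho_{13}\rho_{24}}-\frac{x_3x_4}{\rho_{14}\rho_{23}} .$$

We decouple as in Costello et al. (2006). Write $\Psi_{h'}=y+z$, with $y$ supported on the first $\lfloor S/2\rfloor$ rows and $z$ on the others. Let $G(y,z)$ be the event that all $\rho_{ij}$ are nonzero and $q(\pi(y+z))=0$. Take independent copies $y_0,\dots,y_3$ and $z_0,\dots,z_3$. Jensen's inequality, applied over $y$, over the copies of $z$, and over the other columns, gives

$$\operatorname{pr}\{G(y,z)\}^{16}\le\operatorname{pr}\{G(y_i,z_j)\text{ for all }0\le i,j\le3\}. \tag{10}$$

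On the latter event, second differences show that the vectors $\pi(y_i-y_0)$ are $q$-orthogonal to the vectors $\pi(z_j-z_0)$. Orthogonal subspaces for a nondegenerate form on $\mathbb R^4$ have total dimension at most four. So one of the two triples is dependent. We show that this is negligible for the first triple, and the second is treated identically.

Put $d_i=y_i-y_0$ and $V=\operatorname{span}(d_1,d_2,d_3)$. Conditioning on $y_0$ and applying the singularity bound on the first $\lfloor S/2\rfloor$ rows shows that the $d_i$ are linearly independent outside a negligible event. They vanish on the other rows, so $1_S\notin V$. Applying the bound again, we may assume that $(1_S,d_1,d_2,d_3,\Psi_{D_i})$ has independent columns for $i=1$ and for $i=4$.

Choose nonzero vectors

$$v_1\in V,\qquad v_2\in V\cap\ker f_{13},\qquad v_3\in V\cap\ker f_{13}\cap\ker f_{14},$$

each by a fixed rule depending only on the displayed subspace. Then $v_1$ does not depend on $\Psi_{D_3}$, $v_2$ does not depend on $\Psi_{D_4}$, and $v_3$ does not depend on $\Psi_{D_2}$.

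Condition on everything except the block just named. Each of $f_{13}(v_1)$, $f_{14}(v_2)$ and $f_{24}(v_3)$ is then a determinant with $m$ random columns, whose fixed columns are independent. Its vanishing is negligible. When none vanishes, the matrix of $f_{13},f_{14},f_{24}$ on $v_1,v_2,v_3$ is triangular and invertible, so $\dim\pi(V)=3$.

The right side of (10) is therefore negligible, and so is its sixteenth root. A union bound finishes the proof. ∎

We can now prove the main result.

**Theorem 3.** *For every $\delta\in(0,1/2]$ there are $a>0$ and $S_0$ with the following property. Let $S\ge S_0$, $2\le p\le e^{aS}$ and $k\ge1$, and put $k^*=(p+1)(S-1)/2$. If $\Psi$ satisfies (2), then with probability at least $1-e^{-aS}$:*

1. *If $k<k^*$, the triple $(B,\Gamma,\Psi)$ is fully identified for almost every $\Gamma$ and every $B$.*
2. *If $k=k^*$, then for every $B$ there is information switching on a set of $\Gamma$ of positive measure.*
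3. *If $k>k^*$, there is information switching for almost every $\Gamma$ and every $B$.*

*In parts 2 and 3 the competitor can be taken with $\tilde\Psi=\Psi$.*

*Proof.* Append independent Bernoulli$(1/2)$ columns if necessary. By Lemma 3, for small $a$ and large $S_0$, the Partition Condition holds in both the centred and the uncentred case with probability at least $1-e^{-aS}$. In each case it concerns the first $K+1$ columns, for the corresponding $K$. We work on this event. Part 1 is Corollary 1.

Write $X$ for the centred map and $W$ for the uncentred one. If $X(\tilde\Gamma)=X(\Gamma)$, then

$$W(\Gamma)-W(\tilde\Gamma)=1_S\otimes\Delta$$

for a symmetric matrix $\Delta$. When $\Delta$ is small, $(B+\Delta,\tilde\Gamma,\Psi)$ is a competitor. We need such a $\Delta$ that is nonzero.

Put $k_1=\lfloor k^*\rfloor+1$. Since $p\ge2$, we have $k_1<(p+1)S/2$. So Theorem 2(a) applies to $W$ with up to $k_1$ columns.

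For part 2, take the open set from Theorem 2(b) for $X$, in a ball so small that $B+\Delta$ is positive definite. For almost every $\Gamma$ in this set, $\Delta=0$ would imply $\tilde\gamma_k=\pm\gamma_k$, by Theorem 2(a) for $W$ and because no two columns of $\Psi$ are proportional. Hence $\Delta\ne0$.

For part 3, at almost every $\Gamma$ the derivative $DX$ attains its maximal rank, so its rank is locally constant. Also, at almost every $\Gamma$,

$$\operatorname{rank}DX(\Gamma)\le(S-1)\frac{p(p+1)}2<pk_1\le\operatorname{rank}DW(\Gamma).$$

Some direction therefore lies in $\ker DX(\Gamma)$ but not in $\ker DW(\Gamma)$. By the constant rank theorem, it is tangent to a curve through $\Gamma$ on which $X$ is constant. Points of this curve close to $\Gamma$ give arbitrarily small nonzero $\Delta$. ∎

**Corollary 2.** *Let $S$ and $p$ be as in Theorem 3. Consider a prior under which $\Psi$ satisfies (2) given $k$, and $\Gamma$ has a density given $(k,\Psi)$. Then*

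$$(1-e^{-aS})\operatorname{pr}(k>k^*)\le\operatorname{pr}(\text{information switching})\le\operatorname{pr}(k\ge k^*)+e^{-aS}.$$

*The upper bound also holds for the probability that full identification fails.*

*Proof.* Condition on $k$ and apply parts 1 and 3, whose exceptional null sets do not depend on $B$. ∎

## 5 Discussion

The number of specific factors that APAFA can identify depends on the product of the numbers of variables and groups. The value $p(p+1)/2$ equals the threshold only when $S=p+1$. With more groups, more factors are identified. With fewer, the shared covariance becomes ambiguous earlier. By Corollary 2, the natural truncation for the prior is the largest integer below $(p+1)(S-1)/2$. If $B$ is known, the uncentred case of Theorem 2 and Lemma 3 identifies $\Gamma$ and $\Psi$ for all $k<(p+1)S/2$, so not knowing $B$ costs one group.

The constants $a$ and $S_0$ are not explicit, and a particular small design should be checked through Corollary 1. Some exponential bound on $p$ is unavoidable in part 1 of Theorem 3, because more than $2^S$ columns must repeat a pattern. Repeated patterns are covered here only for loadings of full column rank. Finally, these are population results: they give no estimation rates, and splitting $B$ into $\Lambda\Lambda^\top$ and $\Sigma$ remains the classical single-study problem.
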